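\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ps}{\mathcal{P}^*}
\newcommand{\Ds}{\mathcal{D}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ri}{ri}

\title{Parametric Semidefinite Programming:\\
Almost Every Trajectory Has Only Kinks and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

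\begin{document}
\maketitle

\begin{abstract}
Bellon, Henrion, Kungurtsev and Mare\v{c}ek sorted the points on the solution trajectory of a one-parameter semidefinite program into six types. We determine which of these survive perturbation, and what they look like. For continuous data of bounded variation, after almost every constant shift of the cost and the right-hand side, the singular times are isolated. Each is a kink, a primal jump or a dual jump, with an explicit local description, and three of the six types disappear. For polynomial data, shifting the cost alone makes the primal trajectory piecewise continuously differentiable, however degenerate the constraints are. Finally, among programs with $m$ constraints, those with several primal solutions have codimension $1+\min_r|m+1-r(r+1)/2|$. Hence primal jumps can resist all small perturbations of the data exactly when $m+1$ is a triangular number.
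\end{abstract}

\section{Introduction}

A \textit{semidefinite program} (SDP) asks for the minimum of a linear function on a \textit{spectrahedron}, an affine slice of the cone $\Sn_+$ of positive semidefinite matrices. We study one-parameter families
\[
\tag{P$_t$}
\min_{X\in\Sn}\ \ip{C(t)}{X}\quad\text{s.t.}\quad \A(t)[X]=b(t),\quad X\succeq0,
\]
together with their duals
\[
\tag{D$_t$}
\max_{y\in\R^m,\,Z\in\Sn}\ \ip{b(t)}{y}\quad\text{s.t.}\quad \A^*(t)[y]+Z=C(t),\quad Z\succeq0.
\]
Here $\Sn$ is the space of real symmetric matrices of order $n$, the map $\A(t):\Sn\to\R^m$ is linear, and the time $t$ runs over an open interval $T$. The numbers $\tau(r)=r(r+1)/2$ are called \textit{triangular}. We put $N=\tau(n)$ and assume $1\le m<N$.

The optimal sets $\Ps(t)$ and $\Ds(t)$ form the primal and dual \textit{trajectories}. A method that tracks them has to get past the times at which they stop being smooth curves. It is therefore useful to know which irregularities should be expected, and how the trajectory continues after each.

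\section*{Background and Contribution}

The main theorem of Bellon, Henrion, Kungurtsev and Mare\v{c}ek \cite{BHKM} assumes continuous data, linearly independent constraints and strict feasibility. It says that a point preceded by an interval of unique solutions has one of six types: regular, non-differentiable, discontinuous isolated multiple, discontinuous non-isolated multiple, continuous bifurcation, or irregular accumulation. In the first two types the solution is unique near the given time, and is or is not differentiable there. In the third it is unique near that time but not at it. A second theorem in \cite{BHKM} excludes the last three types for polynomial data that admit a generic non-singular time.

These types record where uniqueness, continuity and differentiability hold. They leave open the dimension of the optimal set, the one-sided limits and velocities, the ranks, and the relation between the two trajectories. We give a classification that settles these points for almost every constant shift of the data. It has three kinds of singular time:
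\begin{itemize}
\item \textbf{Kink:} both solutions stay unique, and one unit of rank passes from one to the other.
\item \textbf{Primal jump:} the primal optimal set is a segment. The primal trajectory arrives at one endpoint and leaves from the other, with the same rank. The dual solution stays unique and loses one unit of rank for an instant.
\item \textbf{Dual jump:} the same, with the two problems exchanged.
\end{itemize}

\begin{theorem}[Informal statement of Theorem \ref{thm:main}]
Let the data satisfy the assumptions of \cite{BHKM} and have locally bounded variation. After almost every constant shift of $(b,C)$, each compact time interval contains finitely many singular times, and each is a kink, a primal jump or a dual jump.
\end{theorem}

\begin{theorem}[Informal statement of Theorem \ref{thm:cost}]
For polynomial data, after almost every constant shift of $C$ alone, the primal trajectory consists of finitely many arcs, joined directly or by segments. Each arc is continuously differentiable up to the junctions.
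\end{theorem}

\begin{theorem}[Informal statement of Theorem \ref{thm:codim} and Corollary \ref{cor:persist}]
The SDPs with several primal solutions have codimension $1+\min_r|m+1-\tau(r)|$. Primal jumps can resist all small perturbations of $(\A,b,C)$ if and only if $m+1$ is triangular, and dual jumps if and only if $N-m+1$ is triangular.
\end{theorem}

The first two results assume no genericity of $\A(t)$, no uniqueness to the left of the time considered, and no non-singular time. They say nothing about the null set of exceptional shifts, which may contain zero. This cannot be avoided, because all six types do occur \cite[Section 4]{BHKM}. Nor can bounded variation be replaced by H\"older continuity of any exponent below one (Subsection \ref{ex:holder}).

\section*{Previous Work}

$\bullet$ For one-parameter nonlinear programs with finitely many smooth constraints, Jongen, Jonker and Twilt \cite{JJT} found five generic types of critical points. Kojima and Hirabayashi \cite{KH} studied such programs through regular values of a piecewise smooth KKT map. We borrow that strategy, and the use of constant shifts from Spingarn and Rockafellar \cite{SR}.

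\smallskip
$\bullet$ For a single SDP, uniqueness, non-degeneracy and strict complementarity are generic \cite{AHO97,DJS}. Bolte, Daniilidis and Lewis \cite{BDL} treat generic costs on a fixed semialgebraic convex set. These results discard a set of codimension one, which a path of data in general has to cross.

\smallskip
$\bullet$ For costs that are affine in $t$, the changes of the optimal partition are studied in \cite{GS,MT,HMTT}. Hauenstein, Mohammad-Nezhad, Tang and Terlaky \cite{HMTT} prove that there are finitely many transition points.

\smallskip
$\bullet$ Cifuentes, Harris and Sturmfels \cite[Section 2]{CHS} study, for generic $(\A,b)$, the boundary of the set of costs with a rank-one solution. They describe the exchange of ranks along a generic line, and note that $m=2$ is exceptional. These are the rank-one cases of our kink and primal jump.

\smallskip
$\bullet$ Chan and Sun \cite{CS} show that primal and dual non-degeneracy together are equivalent to strong regularity. Bao, Ding, Feng and Li \cite{BDFL} restrict the KKT map to matrices of fixed inertia and characterize the injectivity of its differential. The first assertion of Lemma \ref{lem:kernel} is a special case of their criterion; we prove it because we need the computation.

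\section{Preliminaries}

Subsection \ref{sub:opt} collects standard facts. Subsection \ref{sub:simple} reduces the optimality conditions to one scalar equation near the mildest failure of strict complementarity. Subsection \ref{sub:value} prepares the case where only the cost is shifted. Basic facts on semialgebraic sets (dimension, stratification, selection) are used as in \cite{BCR}.

\subsection{Optimality conditions and degeneracy}\label{sub:opt}

An \textit{instance} is a triple $\delta=(\A,b,C)$. Let $\Omega$ be the open semialgebraic set of instances for which $\A$ is surjective and both problems are strictly feasible. For $\delta\in\Omega$, optimal solutions exist and are exactly the solutions of
\begin{equation}\label{eq:kkt}\tag{KKT}
\A[X]=b,\qquad \A^*[y]+Z=C,\qquad X,Z\succeq0,\qquad XZ=0.
\end{equation}
They are bounded locally uniformly in $\delta$, so a unique solution depends continuously on $\delta$ \cite[Section 2]{BHKM}. Since $Z$ determines $y$, we speak of optimal \textit{pairs} $(X,Z)\in\Ps\times\Ds$. A pair is \textit{strictly complementary} if $\rank X+\rank Z=n$.

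We call an instance, or a time, \textit{non-singular} if its optimal pair is unique and strictly complementary, and \textit{singular} otherwise. (In \cite{BHKM} the term also restricts non-optimal solutions of the KKT equations.) At a non-singular instance the KKT Jacobian is invertible \cite{AHO97,AHO98}. By the implicit function theorem, such instances form an open set on which the optimal pair is analytic in $\delta$.

Define
\[
K_P(Z)=\{H\in\ker\A: ZH=0\},\qquad K_D(X)=\{G\in\range\A^*: XG=0\}.
\]
In the terminology of \cite{AHO97}, $Z$ is \textit{non-degenerate} when $K_P(Z)=0$, and $X$ is \textit{non-degenerate} when $K_D(X)=0$.

\begin{lemma}\label{lem:basic}
Let $\A$ be surjective and let $(X,y,Z)$ satisfy \eqref{eq:kkt}.
\begin{enumerate}
\item[(a)] Suppose $w^THw\ge0$ for all $w\in\ker X$, with equality only if $Hw=0$. Then $X+\varepsilon H\succeq0$ for small $\varepsilon>0$.
\item[(b)] $\Ps=(X+K_P(Z))\cap\Sn_+$ and $\Ds=(Z+K_D(X))\cap\Sn_+$. If $(X,Z)$ is strictly complementary, then $\Ps\times\Ds$ contains a neighborhood of it in $(X,Z)+K_P(Z)\times K_D(X)$.
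\item[(c)] If neither $K_P(Z)$ nor $K_D(X)$ contains a nonzero matrix of $\Sn_+$, then $\delta\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict to the orthogonal complement of $\ker X\cap\ker H$. There $H$ is positive definite on $\ker X$, and a Schur complement gives the claim.

(b) A feasible $X'$ is optimal exactly when $ZX'=0$, and similarly for the dual. Under strict complementarity $\ker X=\range Z$, so every $H\in K_P(Z)$ vanishes on $\ker X$ and (a) applies to $\pm H$. The dual argument is the same.

(c) If $X+\ker\A$ contains no positive definite matrix, separation gives $0\ne G\succeq0$ with $G\perp\ker\A$ and $\ip GX\le0$. Then $G\in K_D(X)$. The dual case is symmetric.
\end{proof}

For $W\in\Sn$ write $W=W_+-W_-$ with $W_\pm\succeq0$ and $W_+W_-=0$. The Lipschitz map $W\mapsto(W_+,W_-)$ parametrizes all pairs with $X,Z\succeq0$ and $XZ=0$. Strict complementarity means that $W$ is invertible.

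\subsection{Local structure at a simple pair}\label{sub:simple}

Fix $\bar\delta\in\Omega$ and an optimal pair $(\bar X,\bar Z)$ of ranks $(r,s)$ with $r+s=n-1$. Let $w$ be a unit vector spanning $\ker\bar X\cap\ker\bar Z$. Abbreviate $K_P=K_P(\bar Z)$ and $K_D=K_D(\bar X)$.

\begin{definition}[Simple pair]
Such a pair is \textit{simple} if $w^THw\ne0$ for every nonzero $H\in K_P\cup K_D$.
\end{definition}

Let $\mathcal M\subset\Sn$ be the analytic hypersurface of matrices of rank $n-1$. On $\mathcal M$, the matrices $V_\pm$ and the orthogonal projector $\Pi(V)$ onto $\ker V$ are analytic in $V$. Put $\bar V=\bar X-\bar Z$ and
\begin{gather}
X=V_++\xi\,\Pi(V),\qquad Z=V_-+\zeta\,\Pi(V),\label{eq:chart}\\
F(V,y,\xi,\zeta;\delta)=\big(\A[X]-b,\ \A^*[y]+Z-C\big).\nonumber
\end{gather}
A matrix near $\bar V$ has exactly one eigenvalue near zero. Hence the complementary pairs near $(\bar X,\bar Z)$ correspond homeomorphically, through \eqref{eq:chart}, to the triples $(V,\xi,\zeta)$ near $(\bar V,0,0)$ with $\xi,\zeta\ge0$ and $\xi\zeta=0$. Such a pair is optimal exactly when $F=0$ for some $y$. In this subsection all derivatives are taken at $(\bar V,\bar y,0,0;\bar\delta)$.

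\begin{lemma}\label{lem:kernel}
The derivative $D_{(V,y)}F$ is injective if and only if the pair is simple. In that case the kernel of $D_{(V,y,\xi,\zeta)}F$ projects onto a line $a\dot\xi=c\dot\zeta$ of the $(\dot\xi,\dot\zeta)$-plane, with $a,c\ge0$ not both zero. Moreover, $a>0$ if and only if $K_P=0$, and $c>0$ if and only if $K_D=0$.
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $\bar V$, with eigenvalues $\lambda_i$ and with the index $0$ corresponding to $w$. The tangent vectors to $\mathcal M$ are the matrices $E$ with $E_{00}=0$. Differentiating $(V_++V_-)^2=V^2$ gives
\[
\dot X=\Theta\circ E+\dot\xi ww^T,\qquad
\dot Z=\Theta\circ E-E+\dot\zeta ww^T,\qquad
\Theta_{ij}=\frac{\max(\lambda_i,0)+\max(\lambda_j,0)}{|\lambda_i|+|\lambda_j|},
\]
where $\circ$ is the entrywise product and $\Theta_{00}=0$. For the $(0,0)$ entries we used that $w^TV_\pm w$ are minimal at $\bar V$. In particular $\dot\xi=w^T\dot Xw$ and $\dot\zeta=w^T\dot Zw$.

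Let $\mathcal K$ be the kernel of $D_{(V,y,\xi,\zeta)}F$. On $\mathcal K$ we have $\dot X\in\ker\A$ and $\dot Z\in\range\A^*$, so $\ip{\dot X}{\dot Z}=0$. This reads
\begin{equation}\label{eq:sign}
\dot\xi\dot\zeta=\sum_{i,j}\Theta_{ij}(1-\Theta_{ij})E_{ij}^2\ \ge\ 0.
\end{equation}
Thus $\dot\xi\dot\zeta=0$ exactly when $E_{ij}=0$ for all $i,j$ with $\lambda_i\lambda_j<0$. In that case $\bar Z\dot X=0$ and $\bar X\dot Z=0$, so $(\dot X,\dot Z)\in K_P\times K_D$. Conversely, every $(H,G)\in K_P\times K_D$ arises from exactly one such element of $\mathcal K$, given by
\[
\dot\xi=w^THw,\qquad \dot\zeta=w^TGw,\qquad E=H-G-(\dot\xi-\dot\zeta)ww^T,\qquad \A^*[\dot y]=-G.
\]
So $\mathcal K$ has a nonzero element with $\dot\xi=\dot\zeta=0$ exactly when the pair is not simple. This is the first assertion.

There are $N+m+1$ variables and $N+m$ equations, so $\mathcal K\ne0$. For a simple pair, $\mathcal K$ projects injectively to the plane, and by \eqref{eq:sign} its image is a line of the stated form. By the correspondence above, this line is the $\dot\xi$-axis exactly when $K_P\ne0$, and the $\dot\zeta$-axis exactly when $K_D\ne0$.
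\end{proof}

\begin{proposition}\label{prop:branch}
For a simple pair, at least one of $K_P,K_D$ is zero. There is an analytic function $h$ near $\bar\delta$, with $h(\bar\delta)=0$ and $dh\ne0$, such that:
\begin{enumerate}
\item[(a)] The derivative of $(V,y,\theta)\mapsto F(V,y,0,0;\bar\delta+\theta\dot\delta)$ is invertible if and only if $dh[\dot\delta]\ne0$.
\item[(b)] If $K_P=0$, there is an analytic map $\delta\mapsto(X,Z)$ near $\bar\delta$, with value $(\bar X,\bar Z)$ at $\bar\delta$, which gives an optimal pair where $h\ge0$. Its ranks are $(r,s)$ where $h=0$. Where $h>0$, it is the only optimal pair and has ranks $(r+1,s)$. The differential of $w^TXw$ is a positive multiple of $dh$.
\item[(c)] If $K_D=0$, the same holds with $-h$, $(r,s+1)$ and $w^TZw$ in place of $h$, $(r+1,s)$ and $w^TXw$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim is contained in Lemma \ref{lem:kernel}. The injective map $D_{(V,y)}F$ has a range of codimension one. By the implicit function theorem, the component of $F=0$ in this range determines $(V,y)$ as an analytic function of $(\xi,\zeta,\delta)$. One scalar analytic equation $\varphi(\xi,\zeta,\delta)=0$ remains. A vector $(\dot\xi,\dot\zeta,\dot\delta)$ lies in $\ker d\varphi$ exactly when it extends to a vector in $\ker dF$.

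Put $h(\delta)=\varphi(0,0,\delta)$. Then (a) holds, and $dh\ne0$ because $D_{(b,C)}F$ is surjective. After multiplying $\varphi$ by a nonzero constant, Lemma \ref{lem:kernel} gives
\[
d\varphi=dh-a\,d\xi+c\,d\zeta .
\]
If $K_P=0$, then $a>0$ and $\varphi(\xi,0,\delta)=0$ has a unique small solution $\xi(\delta)$. It is analytic, has the sign of $h(\delta)$, and satisfies $d\xi=dh/a$. Inserting it in \eqref{eq:chart} with $\zeta=0$ gives the map in (b).

It remains to prove uniqueness where $h(\delta)>0$. Any optimal pair close to the one just constructed has $\xi>0$, hence $\zeta=0$, and so coincides with it. The optimal set is convex and has an isolated point, so it is a singleton. Part (c) follows in the same way from $\varphi(0,\zeta,\delta)=0$.
\end{proof}

\subsection{Regularity properties of the optimal value}\label{sub:value}

The optimal value $v$ is semialgebraic on $\Omega$. It is concave in $C$, with superdifferential $\Ps$. It is also locally Lipschitz. Indeed, if $X$ is optimal for $\delta$ and $y'$ is optimal for $\delta'$, then
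\[
v(\delta')\le\ip{C'}X+\ip{y'}{b'-\A'[X]}=v(\delta)+O(\|\delta'-\delta\|).
\]

\begin{lemma}[Puiseux theorem with parameters \cite{Paw,PR}]\label{lem:puiseux}
Let $f$ be a continuous semialgebraic function on an open subset of $\R^k$. There is a square-free polynomial $g\ne0$ such that $f$ is analytic where $g\ne0$, and the following holds. Near a point with $g=0$ and $\nabla g\ne0$, in analytic coordinates $(z,g)$, the function $f$ is on each closed side of $\{g=0\}$ an analytic function of $(z,|g|^{1/q})$, for some integer $q\ge1$.
\end{lemma}

To obtain this form, take a square-free polynomial equation for $f$, and let $g$ be the square-free part of its leading coefficient times its discriminant. The Abhyankar--Jung theorem \cite{PR} gives the expansion, and boundedness of $f$ excludes negative powers.

The next lemma will exclude exponents below one from the expansion of the minimizer. It fails for general semialgebraic convex sets (Subsection \ref{ex:cube}).

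\begin{lemma}\label{lem:front}
Fix $(\A,b)$ and $0<\alpha<1$. Let $\mathcal V\subset\Sn$ be a nonempty semialgebraic analytic hypersurface of costs $C$ with $(\A,b,C)\in\Omega$, and let $D=D(C)\ne0$ be normal to $\mathcal V$ at $C$. The following cannot both hold at every $C\in\mathcal V$:
\begin{enumerate}
\item[(i)] the primal optimal set is $[X^-,X^+]$, with $X^+-X^-\in\R D$, possibly zero;
\item[(ii)] the cost $C+\theta D$ has an optimal solution $X_\theta=X^++\theta^\alpha H+o(\theta^\alpha)$ as $\theta\downarrow0$, with $0\ne H\in\R D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose they do, and let $C\in\mathcal V$. Feasibility of $X_\theta$ gives $\A[H]=0$ and $w^THw\ge0$ for $w\in\ker X^+$. For every $Y\in[X^-,X^+]$,
\[
0\le\ip C{X_\theta-Y}\le-\theta\ip D{X_\theta-Y}.
\]
Hence $X^+$ minimizes $\ip D\cdot$ on $[X^-,X^+]$. Taking $Y=X^+$ shows that $H$ is a negative multiple of $D$, and that $\ip Z{X_\theta}=\ip C{X_\theta-X^+}=O(\theta^{1+\alpha})$ for every dual optimal $Z$ at $C$. In the Frobenius norm,
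\[
\|Z(X_\theta-X^+)\|^2=\|ZX_\theta\|^2\le\|Z\|\,\|X_\theta\|\,\ip Z{X_\theta}=o(\theta^{2\alpha}).
\]
Therefore
\begin{equation}\label{eq:ZH}
ZH=0\quad\text{for every dual optimal $Z$ at $C$},\qquad\text{and so}\quad\ip CH=0.
\end{equation}
It suffices to find one $C\in\mathcal V$ at which
\begin{equation}\label{eq:goal}
w\in\ker X^+,\quad w^THw=0\quad\Longrightarrow\quad Hw=0.
\end{equation}
Indeed, $X^++\varepsilon H$ is then feasible by Lemma \ref{lem:basic}(a) and optimal by \eqref{eq:ZH}. It has a smaller value of $\ip D\cdot$ than $X^+$, a contradiction.

\smallskip
\textit{Case 1: $X^-\ne X^+$ at some $C\in\mathcal V$.} Then $H$ is a multiple of $X^+-X^-$. A vector $w$ as in \eqref{eq:goal} satisfies $w^TX^-w=0$, so $X^-w=0$ and $Hw=0$.

\smallskip
\textit{Case 2: every $C\in\mathcal V$ has a unique solution $X(C)$.} Let $\mathcal N(C)$ be the convex cone of all costs for which $X(C)$ is optimal, and let $\mathcal F(C)=\mathcal N(C)\cap D(C)^\perp$. Choose semialgebraically a point $\nu(C)$ in the relative interior $\ri\mathcal F(C)$. Then $\nu$ is a vector field tangent to $\mathcal V$, and it is smooth on a nonempty open subset. Fix $C$ in that subset, write $X=X(C)$, and let $C_\sigma$ be the integral curve of $\nu$ with $C_0=C$. We claim that $C\in\ri\mathcal F(C)$.

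By uniqueness, $v$ is differentiable in the cost at $C_\sigma$, with gradient $X(C_\sigma)$. The function $\Delta(\sigma)=\ip{C_\sigma}X-v(C_\sigma)$ is nonnegative, vanishes at $0$, and satisfies
\[
\Delta'(\sigma)=\ip{\nu(C_\sigma)}{X-X(C_\sigma)}\ge0,
\]
because $\nu(C_\sigma)\in\mathcal N(C_\sigma)$. Hence $\Delta(\sigma)=0$ for small $\sigma<0$. For these $\sigma$, uniqueness gives $X(C_\sigma)=X$, so $C_\sigma$ and $\nu(C_\sigma)$ belong to $\mathcal N(C)$. Now consider
\[
C=C_\sigma+\int_\sigma^0\nu(C_\rho)\,d\rho .
\]
The functional $\ip H\cdot$ is nonnegative on $\mathcal N(C)$ by (ii), and vanishes at $C$ by \eqref{eq:ZH}. It therefore vanishes at $C_\sigma$ and on the integrand, so these lie in $\mathcal F(C)$. As $\sigma\uparrow0$ the mean of the integrand tends to $\nu(C)$. Thus the integral lies in $\ri\mathcal F(C)$ for small $\sigma<0$, and the claim follows.

Let $w$ be as in \eqref{eq:goal}. Then $ww^T\in\mathcal F(C)$, so by the claim $X$ is optimal for $C-\varepsilon ww^T$ when $\varepsilon>0$ is small. If $Z'$ is dual optimal for that cost, then $Z=Z'+\varepsilon ww^T$ is dual optimal for $C$. By \eqref{eq:ZH}, $0=HZH\succeq\varepsilon(Hw)(Hw)^T$, so $Hw=0$.
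\end{proof}

\section{A complete classification for almost every shift}

Write $\delta(t)=(\A(t),b(t),C(t))$. The first assumption below is implied by those of \cite{BHKM}. The second holds, for instance, for locally Lipschitz data.

\begin{assumption}[LICQ, strict feasibility, continuity]\label{ass:omega}
The map $\delta$ is continuous, and $\delta(t)\in\Omega$ for all $t\in T$.
\end{assumption}

\begin{assumption}[Bounded variation]\label{ass:bv}
The map $\delta$ has bounded variation on each compact subinterval of $T$.
\end{assumption}

For a \textit{shift} $u=(\beta,\Gamma)\in\R^m\times\Sn$, put
\[
\delta_u(t)=(\A(t),\,b(t)+\beta,\,C(t)+\Gamma),\qquad T_u=\{t\in T:\delta_u(t)\in\Omega\}.
\]
The open set $T_u$ contains any prescribed compact subinterval of $T$ once $u$ is small.

In the next three definitions, all times $t\ne t^*$ near $t^*$ are required to be non-singular. Their optimal pairs are denoted by $(X(t),Z(t))$, and $r+s=n-1$.

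\begin{definition}[Kink]
The time $t^*$ is a \textit{kink} if its optimal pair is unique, non-degenerate and of ranks $(r,s)$, while the ranks are $(r+1,s)$ on one side of $t^*$ and $(r,s+1)$ on the other.
\end{definition}

\begin{definition}[Primal jump]\label{def:jump}
The time $t^*$ is a \textit{primal jump} if
\begin{itemize}
\item $\Ds(t^*)=\{Z^*\}$ with $\rank Z^*=s$;
\item $\Ps(t^*)=[X^-,X^+]$, where $X^-\ne X^+$ are non-degenerate and of rank $r$;
\item $(X(t),Z(t))$ has ranks $(r,s+1)$ on both sides of $t^*$, and tends to $(X^-,Z^*)$ from the left and to $(X^+,Z^*)$ from the right.
\end{itemize}
\end{definition}

\begin{definition}[Dual jump]
The time $t^*$ is a \textit{dual jump} if Definition \ref{def:jump} holds with the primal and dual solutions exchanged.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions \ref{ass:omega} and \ref{ass:bv} hold. For Lebesgue almost every $u$, the family $\delta_u$ has the following properties on $T_u$.
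\begin{enumerate}
\item Each compact subset of $T_u$ contains finitely many singular times.
\item Each singular time $t^*$ is a kink, a primal jump or a dual jump. On each side of $t^*$, the optimal pair equals $S(\delta_u(t))$ for a map $S$ that is analytic on a full neighborhood of $\delta_u(t^*)$.
\item Suppose $\delta$ is $C^1$. Then, in the sense of \cite{BHKM}, non-singular times give regular points, and a kink is a non-differentiable point of both trajectories. A jump is a discontinuous isolated multiple point of the trajectory that jumps, and a non-differentiable point of the other.
\end{enumerate}
In particular, there are no discontinuous non-isolated multiple points, continuous bifurcation points or irregular accumulation points.
\end{theorem}

\begin{proof}
Statements 1 and 2 are invariant under increasing homeomorphisms of time. Taking as new time $t$ plus the variation function of $\delta$, we may assume that $\delta$ is locally Lipschitz. For $C^1$ data we make no change of time.

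\smallskip
\textit{Choice of the shift.} The map
\[
\Psi(W,y,t)=\big(\A(t)[W_+]-b(t),\ \A^*(t)[y]+W_--C(t)\big)
\]
is locally Lipschitz, with values in a space of dimension $N+m$. The triple $(W_+,y,W_-)$ is optimal for $\delta_u(t)$, $t\in T_u$, exactly when $\Psi(W,y,t)=u$.

Symmetric matrices of corank $k$ form a manifold of codimension $\tau(k)$. So the triples $(W,y,t)$ with $W$ of corank at least two form finitely many manifolds of dimension at most $N+m-2$. Their image under $\Psi$ is a null set.

Let $\psi$ be the restriction of $\Psi$ to $\mathcal M\times\R^m\times T$, which has dimension $N+m$. By Rademacher's theorem, the points at which $\delta'(t)$ does not exist form a null set, and so does their image. At all other points $\psi$ is differentiable. By the area formula, the points at which $D\psi$ is singular also have a null image; see \cite[Chapter 3]{EG}. Fix $u$ outside these three null sets.

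\smallskip
\textit{Finiteness.} Every optimal pair that is not strictly complementary now comes from a point of $\psi^{-1}(u)$ at which $D\psi$ is invertible. Such a point is isolated in $\psi^{-1}(u)$. For compact $J\subset T_u$, the set
\[
\{(W,y,t):\ t\in J,\ \det W=0,\ \Psi(W,y,t)=u\}
\]
is closed and bounded. Being discrete, it is finite.

By Lemma \ref{lem:basic}(b), no point on the relative boundary of the compact convex set $\Ps(t)\times\Ds(t)$ is strictly complementary. Hence every singular time carries a pair that is not strictly complementary, which proves statement 1. It also follows that this relative boundary is finite, so $\Ps(t)\times\Ds(t)$ is a point or a segment.

\smallskip
\textit{Classification.} Let $t^*$ be singular. Consider an optimal pair at $t^*$ that is not strictly complementary. Since $D\psi$ is invertible, the pair is simple by Lemma \ref{lem:kernel}. By Proposition \ref{prop:branch}(a), its function $h$ satisfies
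\begin{equation}\label{eq:transv}
(h\circ\delta_u)'(t^*)\ne0.
\end{equation}
So $h\circ\delta_u$ is positive on one side of $t^*$ and negative on the other. There are three cases.
\begin{description}
\item[A] \textit{The optimal pair $(X^*,Z^*)$ is unique.} It is then simple. A nonzero $H\in K_P(Z^*)$ could be normalized so that $w^THw>0$. As $H$ vanishes on $\range Z^*$, and $\ker X^*=\R w\oplus\range Z^*$, Lemma \ref{lem:basic} would give a second solution $X^*+\varepsilon H$. Thus $K_P(Z^*)=0$, and symmetrically $K_D(X^*)=0$. Parts (b) and (c) of Proposition \ref{prop:branch} describe the two sides of $t^*$, which is a kink.

\item[B] \textit{$\Ps(t^*)=[X_1,X_2]$ with $X_1\ne X_2$, and $\Ds(t^*)=\{Z^*\}$.} Both pairs $(X_i,Z^*)$ lie on the relative boundary, so they are simple. Since $0\ne X_2-X_1\in K_P(Z^*)$, Proposition \ref{prop:branch} gives $K_D(X_i)=0$. By part (c), for each $i$ there is a side of $t^*$ on which the optimal pair is unique, has ranks $(r,s+1)$ and tends to $(X_i,Z^*)$. The two sides differ because $X_1\ne X_2$. So $t^*$ is a primal jump.

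\item[C] \textit{$\Ds(t^*)$ is a segment and $\Ps(t^*)$ is a point.} The argument of case B, with part (b) in place of (c), shows that $t^*$ is a dual jump.
\end{description}
In each case Proposition \ref{prop:branch} supplies the analytic maps. This proves statement 2.

For statement 3, only non-differentiability remains to be shown. At a kink, $w^TX(t)w$ and $w^TZ(t)w$ are nonnegative and vanish at $t^*$. By Proposition \ref{prop:branch} and \eqref{eq:transv}, each has a nonzero one-sided derivative, so neither is differentiable. The same argument applies to $Z(t)$ at a primal jump and to $X(t)$ at a dual jump.
\end{proof}

Shifting $b$ may destroy a structure imposed by the constraints, such as a block or Hankel pattern. The next result leaves the feasible sets untouched.

\begin{theorem}\label{thm:cost}
Let Assumption \ref{ass:omega} hold and let the data be polynomial in $t$. For every $\Gamma$ outside a proper algebraic subset of $\Sn$, the family $\delta_u$ with $u=(0,\Gamma)$ has the following properties. Outside a finite subset of $T_u$, the primal solution $X(t)$ is unique and analytic. At each time $t^*$ of that subset, both $X(t)$ and $X'(t)$ have finite one-sided limits, and
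\[
\Ps(t^*)=\Big[\lim_{t\uparrow t^*}X(t),\ \lim_{t\downarrow t^*}X(t)\Big].
\]
\end{theorem}

\begin{proof}
Let $v(t,\Gamma)$ be the optimal value, on the open set where the shifted instance lies in $\Omega$. Take $g$ from Lemma \ref{lem:puiseux}. Where $g\ne0$, the primal solution is unique and equals the analytic function $X=\nabla_\Gamma v$. Since $g$ is square-free, for $\Gamma$ outside a proper algebraic set the polynomial $g(\cdot,\Gamma)$ is nonzero and has only simple roots. Fix such a $\Gamma$ and a root $t^*\in T_u$. Times before and after $t^*$ lie on opposite sides of the wall $\{g=0\}$.

Near $(t^*,\Gamma)$, on the side $g\ge0$, we have $v=\sum_{j\ge0}v_j(z)g^{j/q}$. As $v$ is Lipschitz, $v_j\equiv0$ for $0<j<q$. Hence $v$ is $C^1$ up to the wall, and there is a convergent expansion
\begin{equation}\label{eq:Xexp}
X=\sum_{j\ge0}X_j(z)\,g^{j/q}.
\end{equation}
The same holds on the other side.

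At any nearby point of the wall, let $X^\pm$ be the limits of $X$ from $\pm g>0$. Both belong to $\Ps$. The two one-sided gradients of $v$ agree along the wall, so $X^+-X^-\in\R\nabla_\Gamma g$. The directional derivative of $v$ in a cost direction $E$ is $\min_{Y\in\Ps}\ip EY$. Computed along a sequence that stays in one closed side, it equals $\ip E{X^+}$ or $\ip E{X^-}$. As this holds for all $E$, we get $\Ps=[X^-,X^+]$.

It remains to show that $X_j\equiv0$ for $0<j<q$. Then \eqref{eq:Xexp} is $C^1$ up to the wall, and the other side is treated alike. Since $\partial_zv=\partial_zv_0+O(g)$, the chain rule gives
\[
X=(\text{a function of }z)+(\partial_gv)\,D(z)+O(g),
\]
where $D(z)$ is the value of $\nabla_\Gamma g$ at the point $(z,0)$. So $X_j(z)\in\R D(z)$ for $0<j<q$.

Suppose that $j$ is the least index in this range with $X_j\not\equiv0$. Choose a point of the wall where $X_j\ne0$, and hence $D\ne0$. Freeze $t$ at its value at this point. The feasible set is now fixed, and a small piece of the wall defines a semialgebraic analytic hypersurface $\mathcal V$ of costs, with normal $D$, on which $X_j\ne0$. Condition (i) of Lemma \ref{lem:front} was proved above. Along the ray $C+\theta D$ from $C\in\mathcal V$, we have $g=\theta\|D\|^2+O(\theta^2)$, and $z$ changes by $O(\theta)$. So \eqref{eq:Xexp} gives condition (ii) with $\alpha=j/q$ and $H=\|D\|^{2\alpha}X_j$. This contradicts Lemma \ref{lem:front}.
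\end{proof}

Finally we let $\A$ be perturbed too. Let $\Sigma_P$ and $\Sigma_D$ be the semialgebraic sets of instances in $\Omega$ with more than one primal, respectively dual, solution. Put
\[
\kappa(k)=1+\min_{r\ge1}|k+1-\tau(r)|.
\]

\begin{theorem}\label{thm:codim}
The set $\Sigma_P$ has codimension $\kappa(m)$, and $\Sigma_D$ has codimension $\kappa(N-m)$.
\end{theorem}

\begin{proof}
For a subspace $U\subseteq\R^n$, let $\mathbb S(U)$ be the space of symmetric matrices with range in $U$. The map
\[
\pi(\A,W,y)=(\A,\ \A[W_+],\ \A^*[y]+W_-)
\]
acts between spaces of equal dimension. For $d\ge1$, let $I_{r,d}$ be the set of triples such that $\A$ is surjective, $W$ is invertible with $r$ positive eigenvalues, and $\dim K_P(W_-)=d$.

The space $K_P(W_-)$ is the kernel of $\A$ on $\mathbb S(\range W_+)$. For fixed $W$, this restriction ranges over all $m\times\tau(r)$ matrices as $\A$ varies. On $I_{r,d}$ its cokernel has dimension $e=m-\tau(r)+d\ge0$. So $I_{r,d}$, if nonempty, is a semialgebraic manifold of codimension $de$.

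\smallskip
\textit{Lower bound.} The fiber of $\pi|_{I_{r,d}}$ through $(\A,W,y)$ contains $(\A,W+H,y)$ for all small $H\in K_P(W_-)$. Hence $\pi(I_{r,d})$ has codimension at least
\begin{equation}\label{eq:count}
de+d\ \ge\ e+d\ \ge\ 1+|e-(d-1)|\ =\ 1+|m+1-\tau(r)|.
\end{equation}
Let $\delta\in\Sigma_P$ have the optimal pair $(X,Z)$, so that $K_P(Z)\ne0$. Let $Q$ be the orthogonal projector onto $\ker Z$. Replacing $b$ by $\A[X+\varepsilon Q]$, $\varepsilon>0$, gives an instance in some $\pi(I_{r,d})$. So $\Sigma_P$ lies in the closure of the union of these finitely many sets. Closure preserves the dimension of a semialgebraic set, so the codimension of $\Sigma_P$ is at least $\kappa(m)$.

\smallskip
\textit{Upper bound.} Since $2\le m+1\le N$, we can choose $r\in\{2,\dots,n\}$ with $\tau(r)$ nearest to $m+1$. Put $d=\max\{1,\tau(r)-m\}$, so that $d\le\tau(r)-1$. Either $e=0$ or $d=1$, so equality holds throughout \eqref{eq:count}. If $e>0$, then $r<n$ and $e=m+1-\tau(r)\le(r+1)/2$. In all cases $e\le r(n-r)$.

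Fix an invertible $W$ with $r$ positive eigenvalues and put $U=\range W_+$. Decompose orthogonally $\Sn=\mathbb S(U)\oplus B\oplus\mathbb S(U^\perp)$, where $\dim B=r(n-r)$. Choose a $d$-dimensional space $K\subset\mathbb S(U)$ of traceless matrices, and a subspace $B'\subseteq B$ of codimension $e$. Then $K\oplus B'\oplus\mathbb S(U^\perp)$ has codimension $m$, so it is the kernel of a surjective $\A$.

For this $\A$ we have $K_P(W_-)=K$ and $K_D(W_+)=0$. By Lemma \ref{lem:basic}(c), $\pi(\A,W,0)\in\Omega$. On a neighborhood of $(\A,W,0)$ in $I_{r,d}$, the image stays in $\Omega$ and $K_D$ stays zero. There, by Lemma \ref{lem:basic}(b), the dual solution is unique and $\dim\Ps=d$. So the fibers have dimension exactly $d$, and the image is a subset of $\Sigma_P$ of codimension $de+d=\kappa(m)$.

\smallskip
For $\Sigma_D$, exchange $W_+$ with $W_-$ and $\ker\A$ with $\range\A^*$. The space $K_D(W_+)$ is isomorphic to the kernel of the map $\R^m\to\Sn/\mathbb S(\range W_-)$ induced by $\A^*$. If this kernel has dimension $d$, the cokernel has dimension $(N-m)-\tau(n-r)+d$. Both bounds therefore hold with $N-m$ in place of $m$.
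\end{proof}

\begin{corollary}[Persistence]\label{cor:persist}
Let $J=[-1,1]^p$.
\begin{enumerate}
\item If $p<\kappa(m)$ and $\delta:J\to\Omega$ is Lipschitz, then after almost every small constant shift of $(\A,b,C)$ the primal solution is unique and continuous on $J$.
\item If $p\ge\kappa(m)$, there is an affine map $J\to\Omega$ such that every continuous map uniformly close to it meets $\Sigma_P$.
\item A kink with primal rank $r\in\{0,\dots,n-1\}$ occurs in some family if and only if $\tau(r+1)\le m\le N-\tau(n-r)$. It then occurs in a nonempty $C^1$-open set of families.
\end{enumerate}
Statements 1 and 2 hold for the dual with $\kappa(N-m)$. For $p=1$, the condition in statement 2 says that $m+1$ is triangular.
\end{corollary}

\begin{proof}
1. The bad shifts form the image of $\Sigma_P\times J$ under $(\delta',t)\mapsto\delta'-\delta(t)$. This map is Lipschitz, and its domain is a finite union of manifolds of dimension less than $\dim\Omega$. So the image is null.

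2. Put $\kappa=\kappa(m)$. The set $\Sigma_P$ contains a manifold of codimension $\kappa$, given near a point $\bar\delta$ as the zero set of a submersion $\Phi$ to $\R^\kappa$. Let $R$ be a right inverse of $d\Phi(\bar\delta)$, and put $\delta(t)=\bar\delta+\varepsilon R(t_1,\dots,t_\kappa)$. For small $\varepsilon>0$ and each $i\le\kappa$, the function $\Phi_i\circ\delta$ is positive on the face $t_i=1$ and negative on $t_i=-1$. This remains true for nearby maps, and the Poincar\'e--Miranda theorem gives a zero.

3. At a kink, $\ker\A$ meets $\mathbb S(\ker Z)$ trivially, and $\range\A^*$ meets $\mathbb S(\ker X)$ trivially. The spaces $\mathbb S(\ker Z)$ and $\mathbb S(\ker X)$ have dimensions $\tau(r+1)$ and $\tau(n-r)$, which gives the inequalities.

Conversely, fix a complementary pair of ranks $(r,n-r-1)$. Under the inequalities, both intersections are trivial for generic $\A$. Then $\bar\delta=(\A,\A[X],Z)\in\Omega$ by Lemma \ref{lem:basic}(c), and the pair is simple. Take a short segment through $\bar\delta$ transversal to $\{h=0\}$. Every $C^1$-close path also crosses this hypersurface transversally. Since $K_P=K_D=0$ is an open condition, Proposition \ref{prop:branch} shows that the crossing is a kink.
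\end{proof}

\section{Examples}

\subsection{A kink and a removable multiple point}

The first example of \cite{BHKM} minimizes $tX_{12}+tX_{13}+X_{23}$ over the $3\times3$ positive semidefinite matrices with unit diagonal. At $t=-2$, the solution $X$ is the all-ones matrix, and $Z=\frac12zz^T$ with $z=(-2,1,1)^T$. No nonzero diagonal $G$ has $XG=0$, and no nonzero $H$ with zero diagonal has $Hz=0$. The ranks pass from $(1,2)$ through $(1,1)$ to $(2,1)$. This is a kink.

At $t=0$ the optimal set is an edge, but both one-sided limits equal its midpoint. This discontinuous isolated multiple point is not a jump, so Theorem \ref{thm:main} also narrows the types that it retains.

In fact, almost every cost shift removes this point. More generally, take the Max-Cut constraints $X_{ii}=1$, $i=1,\dots,n$, and a Lipschitz cost. \textit{If $n+1$ is not triangular, then after almost every cost shift the primal solution is unique at all times.}

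To see this, repeat the lower bound in Theorem \ref{thm:codim} with $\A=\operatorname{diag}$ fixed. Codimension at most one in the space of $(b,C)$ would require $d=1$ on an open set of matrices $W$. Let $\rho_1,\dots,\rho_n\in\R^r$ be the rows of a basis matrix of $\range W_+$. Then $K_P(W_-)$ is isomorphic to the orthogonal complement of the matrices $\rho_i\rho_i^T$ in $\mathbb S^r$. Generically it has dimension $\max\{\tau(r)-n,0\}\ne1$. So the codimension is at least two. Diagonal scaling identifies all slices with fixed $b>0$, so the same bound holds for $b=(1,\dots,1)$. Now argue as in Corollary \ref{cor:persist}(1).

\subsection{Primal and dual jumps}\label{ex:jump}

Let $n=m=2$ and consider
\[
\min\ 2tx\quad\text{s.t.}\quad\begin{pmatrix}1&x\\x&1\end{pmatrix}\succeq0,
\qquad\text{with dual solution}\quad Z(t)=\begin{pmatrix}|t|&t\\t&|t|\end{pmatrix}.
\]
The optimal $x$ is $-\operatorname{sign}t$ for $t\ne0$, and every $x\in[-1,1]$ is optimal at $t=0$. This is a primal jump with $(r,s)=(1,0)$, and $m+1=3$ is triangular. The problem $\min\{\operatorname{trace}X:X_{12}=t,\ X\in\mathbb S^2_+\}$ has the same two trajectories with their roles exchanged. It has a dual jump at $t=0$.

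\subsection{Infinite velocity}\label{ex:cube}

The problem
\[
\min\ tx+z\quad\text{s.t.}\quad
\begin{pmatrix}1&x\\x&y\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}1&y\\y&z\end{pmatrix}\succeq0
\]
has the solution $x(t)=-(t/4)^{1/3}$, so the shift in Theorem \ref{thm:cost} is needed. Now project the feasible set onto $\{(x,z):z\ge x^4\}$. On this convex set, the cost $(t+\gamma_1)x+(1+\gamma_2)z$ produces a cube root for every small $(\gamma_1,\gamma_2)$. Thus Theorem \ref{thm:cost} does not extend from spectrahedra to their projections.

\subsection{Irregular accumulation for H\"older data}\label{ex:holder}

Fix an odd integer $q\ge3$ and let $f_0(t)=t$ on $[0,1]$. To obtain $f_{k+1}$, divide the range of each linear piece of $f_k$ into $q$ equal bands. Replace the piece by $q+2$ linear pieces of equal duration, which cross the bands in order but cross the middle band three times. The functions $f_k$ converge uniformly to a self-affine function $f$. It maps each interval of stage $k$, of length $(q+2)^{-k}$, onto a $q$-adic interval of length $q^{-k}$. So $f$ is H\"older with exponent $\log q/\log(q+2)$, which tends to $1$ as $q\to\infty$.

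Almost every $c\in(0,1)$ has the middle digit infinitely often in base $q$. Suppose the digit in position $k+1$ is the middle one. Then every interval of stage $k$ that meets $f^{-1}(c)$ contains at least three points of $f^{-1}(c)$. Hence $f^{-1}(c)$ is a nonempty compact set without isolated points. It contains no interval, since $f$ is constant on none.

In the first problem of Subsection \ref{ex:jump}, replace $t$ by $f(t)-\frac12$, with $T=(0,1)$. After a small shift $(\beta,\Gamma)$, uniqueness fails exactly on $f^{-1}(\frac12-\Gamma_{12})$. For almost every small shift this is a Cantor set, and inner semicontinuity fails at each of its points. So Theorem \ref{thm:main} is false for H\"older data of any exponent below one.

The least point of this Cantor set has none of the first five types of \cite{BHKM}. It is an irregular accumulation point in the sense that losses of inner semicontinuity accumulate at it. The definition in \cite{BHKM} adds that these losses occur at isolated or non-isolated multiple points. Here none of them does, so that clause must be dropped for the six types to be exhaustive.

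\section{Discussion}

Table \ref{tab} compares the classifications. The two mechanisms behind Theorem \ref{thm:main} are convexity and the sign condition \eqref{eq:sign}. The sign condition prevents a branch of solutions from turning back in time. Convexity makes every optimal set with more than one point visible through its relative boundary, where strict complementarity fails. It is thus enough to control a map between spaces of equal dimension, which is why bounded variation suffices.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{l|l|l}
\hline
\textbf{Data in $\Omega$}&\textbf{Almost every shift of}&\textbf{Primal trajectory}\\
\hline
Continuous \cite{BHKM}&(no shift)&Six types of points\\
H\"older, exponent $<1$&$b,C$&Irregular accumulation can remain\\
Continuous, bounded variation&$b,C$&Isolated kinks, primal jumps, dual jumps\\
Polynomial&$C$&Finitely many $C^1$ arcs and segments\\
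Lipschitz, $m+1$ not triangular&$\A,b,C$&Single-valued and continuous\\
\hline
\end{tabular}
\caption{Regularity of the data, perturbation allowed, and resulting behavior.}
\label{tab}
\end{table}

The first two values of $\kappa$ agree with known facts. The value $\kappa(1)=2$ is the classical codimension of a double eigenvalue, and $\kappa(2)=1$ corresponds to the hypersurface in \cite[Proposition 2.7]{CHS}. Midway between consecutive triangular numbers, $\kappa(m)$ is of order $\sqrt m$. For such $m$, even families with many parameters generically have a continuous primal solution. In linear programming, by contrast, a moving cost changes the solution only by jumps.

\section{Conclusion}

For continuous data of bounded variation, almost every constant shift of the cost and right-hand side leaves only kinks and jumps, and each side of a singular time is described by an analytic function of the data. We determined the dimensions in which each of these singularities persists. For polynomial data, a cost shift alone already gives a piecewise continuously differentiable primal trajectory. With several parameters, Theorem \ref{thm:codim} decides when uniqueness can fail, but the local shape of the solution map at the deeper singularities is not determined here.

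\end{document}
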